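# A multiplicative Schwarz algorithm for complementarity problems with an M-function: global convergence and rates without a lower matrix bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Zeng proved geometric convergence of a multiplicative Schwarz algorithm for complementarity problems in $R^n$ when the increments of the function are bounded above and below by M-matrices. We keep only the upper bound, which defines the local problems. For a continuous M-function with this bound, the algorithm converges from every initial value if and only if the problem is solvable. For a weak M-function, unique solvability suffices. In either case, a local error bound with constant $\kappa>1$ gives geometric convergence in the max-norm with factor $1-1/(n\kappa)$, and the order $1/(n\kappa)$ is optimal. For locally Lipschitz functions, such an error bound is also necessary for a geometric estimate proportional to the initial error. For globally Lipschitz functions, a large initial error $R$ is reduced to a fixed tolerance in $O(R^{2^{n-1}})$ iterations, and this exponent is best possible.

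*Mathematics subject classification*: primary 90C33; secondary 65K15, 65N55.

*Keywords and phrases*: multiplicative Schwarz algorithm, M-function, nonlinear complementarity problem, global convergence, error bound, weighted max-norm.

## 1. Introduction

We first fix the classes of matrices and functions to be used (see [2, 8, 9]). Let $N=\{1,\dots,n\}$ and
$$K=\{x\in R^n \mid \phi\le x\le\psi\},\qquad -\infty\le\phi_i<\psi_i\le+\infty .$$
Inequalities, absolute values, positive parts, maxima $y\vee z$ and minima $y\wedge z$ are taken componentwise. The max-norm is $\|\cdot\|$, and $\mathbf 1=(1,\dots,1)^T$.

**Definition 1.1.** An *M-matrix* is an invertible matrix $A$ with $A^{-1}\ge0$ and $a_{ij}\le0$ for $i\ne j$.

**Definition 1.2.** A map $F:K\to R^n$ is *off-diagonally antitone* if $F_i(y)\le F_i(z)$ whenever $y\ge z$ and $y_i=z_i$. Such a map is

1. an *M-function* if $F(y)\le F(z)$ implies $y\le z$;
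2. a *weak M-function* if, whenever $y\ge z$ and $y\ne z$, some index $i$ satisfies $y_i>z_i$ and $F_i(y)\ge F_i(z)$.

For continuous $F$, we study the problem of finding $x\in K$ such that, for all $i\in N$,
$$F_i(x)\ge0\ \text{ if } x_i<\psi_i,\qquad F_i(x)\le0\ \text{ if } x_i>\phi_i. \tag{1.1}$$
For finite $\phi$ and $\psi=+\infty$, this is the nonlinear complementarity problem (NCP) $x\ge\phi$, $F(x)\ge0$, $(x-\phi)^TF(x)=0$. Two-sided obstacle problems and systems of equations are also included.

Schwarz algorithms have been analysed by order arguments and weighted max-norms for linear systems [1], for linear complementarity and obstacle problems [12, 13], and for problems with a nonlinear source term [11]. The work closest to ours is that of Jiang and Zeng [5] on the uniquely solvable NCP with an M-function. Their algorithm solves linear local problems built from an M-matrix $A$ such that
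$$F(y)-F(z)\le A(y-z)\qquad(y,z\in K,\ y\ge z). \tag{1.2}$$
They prove monotone convergence from lower solutions and from super-solutions, that is, points of $K$ at which $F\ge0$. For arbitrary initial values they also require an M-matrix $\dot A$ such that
$$\dot A(y-z)\le F(y)-F(z)\qquad(y,z\in K,\ y\ge z). \tag{1.3}$$
Their main theorem [5, Theorem 4.12] then gives contraction of the error in a weighted max-norm.

Condition (1.3) places a super-solution above every initial value. Surjectivity plays the same role in Rheinboldt's global convergence theorem for the nonlinear Gauss–Seidel method [9]. Moré [7] needs only solvability, but assumes diagonal dominance. Related results on monotone dynamical systems assume bounded orbits [4] or additional structure of the map [3].

Such super-solutions need not exist. Let $W$ be a symmetric discrete Neumann Laplacian, with nonpositive off-diagonal entries and $W\mathbf 1=0$. Let $h$ be bounded, Lipschitz and strictly increasing, acting componentwise. The reaction–diffusion system
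$$F(u,v)=\bigl(Wu+h(u)-f,\ Wv+h(v)-u\bigr)$$
gives an M-function satisfying (1.2). Every super-solution has $\sum u_i\le\sum h(v_i)$, so none lies above an initial value with large $u$.

We remove (1.3). For a continuous weak M-function satisfying (1.2), and a problem with exactly one solution $x^*$, we prove the following.

* The algorithm converges from every initial value, even if the subdomains and their order change between iterations (Theorem 3.4). For an M-function, solvability is thus necessary and sufficient.
* If $F$ is Lipschitz on $K$, a large initial error $R$ is reduced to a fixed tolerance in $O(R^{2^{n-1}})$ iterations (Theorem 3.6). The exponent is optimal (Example 5.1).
* A local error bound at $x^*$ with constant $\kappa>1$ gives the convergence factor $1-1/(n\kappa)$ from every initial value (Theorem 4.1). The order $1/(n\kappa)$ is optimal (Example 5.2). If $F$ is Lipschitz near $x^*$, an error bound is necessary for a geometric estimate proportional to the initial error (Theorem 4.2).
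* The weighted max-norm contraction of [5] holds from some iteration on if (1.3) is assumed only between $x^*$ and nearby points, with $\dot A\le A$ (Theorem 4.3). This result contains [5, Theorem 4.12].

The main difficulty is to show that the iterates are bounded. We need two lemmas on $F$. The second is a variant of the topological construction of decay points for monotone maps (see [3, 10]).

**Lemma 1.3.** *Let $F$ be off-diagonally antitone.*

(a) *$F$ is an M-function if and only if, whenever $y\ge z$ and $y\ne z$, some $i$ satisfies $F_i(y)>F_i(z)$.*

(b) *If $F$ is a weak M-function and $y\not\le z$, some $i$ satisfies $y_i>z_i$ and $F_i(y)\ge F_i(z)$. For an M-function, the same holds with both inequalities strict.*

(c) *If $F$ is an M-function, then it is a weak M-function and (1.1) has at most one solution.*

*Proof.* An M-function clearly satisfies the condition in (a). Assume that condition, let $y\not\le z$, and apply it to $y\vee z$ and $z$. By antitonicity, the resulting index satisfies $y_i>z_i$ and
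$$F_i(y)\ge F_i(y\vee z)>F_i(z).$$
This proves (a) and the strict form of (b). The weak form is obtained in the same way. If $y,z$ are solutions and $y_i>z_i$, then $F_i(y)\le0\le F_i(z)$. Hence (c) follows from (b). □

**Lemma 1.4.** *Let $f$ be a continuous weak M-function on $K$. Let $z\le y$ be points of $K$ that agree outside a nonempty set $Q\subset N$. Then there are $u$ with $z\le u\le y$, an index $j\in Q$ and $\beta\ge0$ such that*
$$u_j=y_j,\qquad f_i(u)=f_i(z)+\beta\quad(i\in Q).$$

*Proof.* If $y_j=z_j$ for some $j\in Q$, take $u=z$. Otherwise put $\nu(v)=\max_{i\in Q}v_i/(y_i-z_i)$ and
$$\Sigma=\{v\ge0\mid v_i=0\text{ for }i\notin Q,\ \nu(v)=1\}.$$
Radial projection makes $\Sigma$ homeomorphic to a simplex. For $v\in\Sigma$, let $c_i(v)=f_i(z+v)-f_i(z)$ and $\beta(v)=\max_{i\in Q}c_i(v)$. We have $c_i(v)\le0$ when $v_i=0$, and $c_i(v)\ge0$ for some $i$ with $v_i>0$. Thus $\beta(v)\ge0$, and the maximum is attained at an index with $v_i>0$.

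Set $\tilde v_i=v_i+\beta(v)-c_i(v)$ on $Q$ and $\tilde v_i=0$ elsewhere. Since $\tilde v\ge v$, the map $v\mapsto\tilde v/\nu(\tilde v)$ is a continuous self-map of $\Sigma$. By Brouwer's theorem it has a fixed point $v$. At a maximizing index with $v_i>0$ we have $\tilde v_i=v_i$, so $\nu(\tilde v)=1$. Hence $\tilde v=v$, and $u=z+v$ has the required properties. □

Section 2 describes the algorithm and its one-step properties. Section 3 treats global convergence, Section 4 gives the max-norm error bounds, and Section 5 shows that the results are sharp.

## 2. Multiplicative Schwarz iteration algorithm

In Sections 2–4, $F$ is a continuous weak M-function satisfying (1.2) with an M-matrix $A$. Fix $m\ge1$. For every $k\ge0$, let $J_{k,1},\dots,J_{k,m}$ be subsets of $N$, possibly overlapping, whose union is $N$.

**Algorithm MSA.** Choose $x^0\in K$. For $k=0,1,\dots$ and $l=1,\dots,m$, put $x=x^{k+(l-1)/m}$ and $J=J_{k,l}$. Find $x'\in K$, equal to $x$ outside $J$, such that for $i\in J$,
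$$
\begin{aligned}
(F(x)+A(x'-x))_i&\ge0\quad\text{if }x_i'<\psi_i,\\
(F(x)+A(x'-x))_i&\le0\quad\text{if }x_i'>\phi_i.
\end{aligned}\tag{2.1}
$$
Set $x^{k+l/m}=x'$.

For the NCP with fixed subdomains, this is the algorithm of [5]. The *times* $s,t,T$ below range over $\{0,1/m,2/m,\dots\}$, while $k$ is always an integer. We call the whole family $\{x^t\}$ a *run*.

Let $D$ be the diagonal part of $A$, and put
$$B=I-D^{-1}A,\qquad \alpha=\|A^{-1}D\|,\qquad H(y)=Ay-F(y).$$
Then $B\ge0$ and $(I-B)^{-1}=A^{-1}D\ge0$. By (1.2), $H$ is isotone, that is, order-preserving. With $\Pi$ the componentwise projection onto $K$, define
$$\Phi(u,y)=\Pi\bigl(Bu+D^{-1}H(y)\bigr),\qquad G(y)=\Phi(y,y)=\Pi\bigl(y-D^{-1}F(y)\bigr).$$
The map $\Phi$ is isotone in both arguments, so $G$ is isotone. The *residual* is
$$r(y)=y-G(y).$$
Its zeros are the solutions of (1.1). Since $r_i(y)$ is the median of $y_i-\psi_i$, $F_i(y)/a_{ii}$ and $y_i-\phi_i$, it is nondecreasing in the pair $(y_i,F_i(y))$. Therefore **$r$ is a continuous weak M-function**.

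The local problem (2.1) is equivalent to
$$x_i'=\Phi_i(x',x)\qquad(i\in J). \tag{2.2}$$
For $w>0$, write $\|y\|_w=\max_i|y_i|/w_i$, with the same notation for the induced matrix norm. The positive vector $w=A^{-1}D\mathbf 1$ satisfies $Bw=w-\mathbf 1$, so $\|B\|_w<1$. By the contraction principle, (2.2) has exactly one solution. In particular, a run starting at a solution of (1.1) is constant.

**Remark 2.1.** Replacing $K$, $F$ and $x^t$ by $-K$, $-F(-\,\cdot\,)$ and $-x^t$ preserves the hypotheses and the algorithm. Lower estimates therefore follow from upper estimates *by reflection*.

**Lemma 2.2.** *Let $x\to x'$ be a substep with subdomain $J$.*

(a) *$G_i(x\wedge x')\le x_i'\le G_i(x\vee x')$ for $i\in J$.*

(b) *Let $x\le y\in K$ and $\rho\ge0$. If $r_i(y)\ge-\rho$ for every $i$ with $x_i'>y_i$, then $x'\le y+\alpha\rho\mathbf 1$.*

(c) *$\|x'-x\|\le\alpha\|r(x)\|$.*

*Proof.* Part (a) follows from (2.2) and the isotonicity of $\Phi$. For (b), put $v=(x'-y)^+$. If $v_i>0$, then $i\in J$ and
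$$x_i'\le\Phi_i(y+v,y)\le G_i(y)+(Bv)_i,$$
so $v_i\le(Bv)_i+\rho$. This inequality also holds if $v_i=0$. Multiplying $(I-B)v\le\rho\mathbf 1$ by $A^{-1}D\ge0$ proves (b). Taking $y=x$ and reflecting gives (c). □

**Lemma 2.3.** *If $x^t\le y\in K$ for $k\le t\le T$, then $x^t\le G(y)$ for $k+1\le t\le T$.*

*Proof.* Fix $i$ and $t\in[k+1,T]$. The last substep up to time $t$ whose subdomain contains $i$ ends at some time $s>k$. By Lemma 2.2(a),
$$x_i^t=x_i^s\le G_i(x^{s-1/m}\vee x^s)\le G_i(y).\qquad\square$$

## 3. Global convergence

In this section and the next, except in Corollary 3.5, we assume that (1.1) has exactly one solution $x^*$. Let $\varepsilon_0$ be the least positive number among $1$, $x_i^*-\phi_i$ and $\psi_i-x_i^*$ ($i\in N$). For $0<\varepsilon\le\varepsilon_0$, put
$$\mu(\varepsilon)=\min\{\|r(y)\|\mid y\in K,\ \|y-x^*\|=\varepsilon\}.$$
Compactness and uniqueness give $\mu(\varepsilon)>0$. Let $Q^*=\{i\mid x_i^*<\psi_i\}$.

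**Lemma 3.1.** *For $0<\varepsilon\le\varepsilon_0$, there is $z^\varepsilon\in K$ with $x^*\le z^\varepsilon\le x^*+\varepsilon\mathbf 1$ and*
$$z_i^\varepsilon-x_i^*\ge r_i(z^\varepsilon)\ge\mu(\varepsilon)\qquad(i\in Q^*).$$

*Proof.* If $Q^*$ is empty, take $z^\varepsilon=x^*$. Otherwise apply Lemma 1.4 to $r$, with $Q=Q^*$, $z=x^*$ and $y_i=x_i^*+\varepsilon$ on $Q^*$. The resulting point $z^\varepsilon$ satisfies $\|z^\varepsilon-x^*\|=\varepsilon$ and $r_i(z^\varepsilon)=\beta\ge0$ on $Q^*$.

Since $G(z^\varepsilon)\ge G(x^*)=x^*$, we have $r(z^\varepsilon)\le z^\varepsilon-x^*$. For $i\notin Q^*$, we also obtain $G_i(z^\varepsilon)=\psi_i=z_i^\varepsilon$. Hence $\beta=\|r(z^\varepsilon)\|\ge\mu(\varepsilon)$. □

Fix a run and $\varepsilon\in(0,\varepsilon_0]$, and write $\delta=\mu(\varepsilon)$. Let $z\in K$ with $z\ge x^*$, and let $Q\subset N$. We call $(z,Q)$ a *barrier up to time $T$* if
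$$r_i(z)\ge\delta\quad(i\in Q),\qquad x_i^t\le z_i\quad(i\notin Q,\ t\le T).$$
The run may exceed $z$ in the components belonging to $Q$. The pair $(z^\varepsilon,Q^*)$ is a barrier up to every time. We shall bound the excess over all barriers at once, by induction on $|Q|$.

**Lemma 3.2.** *Let $(z,Q)$ be a barrier up to time $T$, with $|Q|\le q$. Suppose that $M\ge0$ and $x^t\le z+M\mathbf 1$ for $t\le T$. Then*
$$x^t\le z\qquad\text{for } q\lceil M/\delta\rceil\le t\le T.$$

*Proof.* For $k\le T$, put $y^k=z\vee\max_{k\le t\le T}x^t$. These vectors are nonincreasing in $k$ and agree with $z$ outside $Q$.

Suppose that $k+1\le T$ and $y^k\ne z$. As $r$ is a weak M-function, some $i$ satisfies $y_i^k>z_i$ and $r_i(y^k)\ge r_i(z)$. This index belongs to $Q$, so $G_i(y^k)\le y_i^k-\delta$. Lemma 2.3 gives
$$y_i^{k+1}\le\max(z_i,\ y_i^k-\delta).$$
Thus the nonnegative integer $\sum_{i\in Q}\lceil(y_i^k-z_i)/\delta\rceil$ falls by at least one in each iteration until it vanishes. Initially it is at most $q\lceil M/\delta\rceil$. □

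For $0\le q\le n$, let $M_q$ be the supremum of $\|(x^t-z)^+\|$ over all $T$, all barriers $(z,Q)$ up to time $T$ with $|Q|\le q$, and all $t\le T$. An empty supremum is zero. Thus $M_0=0$. Put
$$T_q=q\lceil M_q/\delta\rceil\quad\text{if }M_q<\infty,\qquad g(k)=\max_{t\le k}\|x^t-x^*\|.$$

**Lemma 3.3.** *If $1\le q\le n$ and $M_{q-1}<\infty$, then*
$$M_q\le g(T_{q-1}). \tag{3.1}$$
*If, in addition, $G$ has Lipschitz constant $L$ on $K$, then*
$$M_q\le g(0)+m\alpha L\,M_{q-1}T_{q-1}. \tag{3.2}$$

*Proof.* Let $(z,Q)$ be a barrier up to time $T$ with $|Q|\le q$. We may assume that $Q$ is nonempty. For $s\le T$, define
$$\hat x^s=z\vee\max_{t\le s}x^t.$$
This vector agrees with $z$ outside $Q$. We must estimate $\|\hat x^T-z\|$.

Fix $s\le T$. Lemma 1.4, applied to $r$, provides $u$ and $j\in Q$, both depending on $s$, such that
$$z\le u\le\hat x^s,\qquad u_j=\hat x_j^s,\qquad r_i(u)\ge\delta\quad(i\in Q).$$
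Then $(u,Q\setminus\{j\})$ is a barrier up to time $s$. The definition of $M_{q-1}$ and Lemma 3.2 give
$$\|\hat x^s-u\|\le M_{q-1},\qquad x^t\le u\quad(T_{q-1}\le t\le s). \tag{3.3}$$

Suppose that $s>T_{q-1}$. Then $x^{s-1/m}\le u$ and $x^s\le u$. If $i\in Q$ belongs to the subdomain of this substep, Lemma 2.2(a) yields
$$x_i^s\le G_i(u)\le u_i-\delta<\hat x_i^s.$$
For the other $i\in Q$ we have $x_i^s=x_i^{s-1/m}$. In both cases $\hat x_i^s=\hat x_i^{s-1/m}$. Since $s$ was arbitrary,
$$\hat x^T=\hat x^{\min(T,T_{q-1})}. \tag{3.4}$$
Together with $z\ge x^*$, this proves (3.1).

Now let $G$ be Lipschitz, and take any $s<T$ with its corresponding $u$. For $i\in Q$, (3.3) gives
$$r_i(\hat x^s)\ge u_i-G_i(u)-L\|\hat x^s-u\|\ge-LM_{q-1}.$$
Only indices in $Q$ can satisfy $x_i^{s+1/m}>\hat x_i^s$. By Lemma 2.2(b),
$$\hat x^{s+1/m}\le\hat x^s+\alpha LM_{q-1}\mathbf 1.$$
By (3.4), at most $mT_{q-1}$ substeps contribute to $\hat x^T$. As $\|\hat x^0-z\|\le g(0)$, we obtain (3.2). □

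**Theorem 3.4.** *Let $F$ be a continuous weak M-function satisfying (1.2), and let (1.1) have exactly one solution $x^*$. Then every run of algorithm MSA converges to $x^*$. For fixed $m$, the convergence is uniform over bounded sets of initial values and over all choices of subdomains.*

*Proof.* By (3.1) and induction, $M_n$ is finite. Apply Lemma 3.2 to $(z^\varepsilon,Q^*)$ with $T$ arbitrarily large. This gives
$$x^t\le z^\varepsilon\le x^*+\varepsilon\mathbf 1\qquad(t\ge T_n). \tag{3.5}$$
Reflection gives the corresponding lower bound, so $x^t\to x^*$.

The residual is bounded on bounded subsets of $K$. By Lemma 2.2(c), each $g(k)$ is therefore bounded uniformly over all runs with $\|x^0-x^*\|\le R$. Induction in (3.1) gives uniform bounds for $M_n$ and $T_n$. □

**Corollary 3.5.** *Let $F$ be a continuous weak M-function satisfying (1.2). All runs converge to one common point if and only if (1.1) has exactly one solution. If $F$ is an M-function, all runs converge if (1.1) is solvable, and none converges otherwise.*

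*Proof.* By Lemma 2.2(a), the limit of a convergent run is a fixed point of $G$. Every solution gives a constant run. Now use Theorem 3.4 and Lemma 1.3(c). □

**Theorem 3.6.** *In addition to the hypotheses of Theorem 3.4, let $F$ be Lipschitz on $K$, and let $L$ be a Lipschitz constant of $G$. For $0<\varepsilon\le\varepsilon_0$ and $\|x^0-x^*\|\le R$, put*
$$\Lambda=\Bigl[(1+2nm\alpha L)\Bigl(1+\frac R{\mu(\varepsilon)}\Bigr)\Bigr]^{2^{n-1}}.$$
*Then $\|x^t-x^*\|\le\varepsilon+\mu(\varepsilon)\Lambda$ for all $t$, and $\|x^t-x^*\|\le\varepsilon$ for all $t\ge2n\Lambda$.*

*Proof.* Let $C=1+2nm\alpha L$, $b_1=1+R/\delta$ and $b_q=Cb_{q-1}^2$. By (3.1), $M_1\le R\le\delta b_1$. If $M_{q-1}\le\delta b_{q-1}$, then $T_{q-1}\le2nb_{q-1}$, and (3.2) gives
$$M_q/\delta\le b_1+2nm\alpha L\,b_{q-1}^2\le b_q.$$
Since $Cb_n=(Cb_1)^{2^{n-1}}=\Lambda$, we have $M_n\le\delta\Lambda$ and $T_n\le2n\Lambda$. The assertions follow from $x^t\le z^\varepsilon+M_n\mathbf 1$, (3.5) and reflection. □

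**Remark 3.7.** The convergence of an individual run used only part (a) of Lemma 2.2. This part remains true if the local problems are solved with $F(x')$ in place of $F(x)+A(x'-x)$, because then $x_i'=G_i(x')$ on $J$. Under the hypotheses of Theorem 3.4, the exact nonlinear Schwarz and Gauss–Seidel iterations therefore converge whenever their iterates exist. No surjectivity is needed.

## 4. Max-norm and weighted max-norm bounds

Local error bounds are a standard route to convergence rates of splitting methods (see [6]). We use the condition
$$\|y-x^*\|^p\le\kappa\|r(y)\|\qquad(y\in K,\ \|y-x^*\|\le\varepsilon_1), \tag{4.1}$$
where $p\ge1$, $\kappa>1$ and $0<\varepsilon_1\le\varepsilon_0$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.4 and (4.1).*

(a) *If $p=1$, then for every $R>0$ there is $C_R$ such that all runs with $\|x^0-x^*\|\le R$ satisfy*
$$\|x^k-x^*\|\le C_R\Bigl(1-\frac1{n\kappa}\Bigr)^k\|x^0-x^*\|\qquad(k\ge0).$$
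*For $R\le\varepsilon_1/\kappa$, one can take $C_R=n\kappa$.*

(b) *If $p>1$, every run satisfies $\|x^k-x^*\|=O(k^{-1/(p-1)})$.*

*Proof.* By Theorem 3.4, there is $k_0$ such that $\|x^t-x^*\|\le\varepsilon_1$ for $t\ge k_0$. For $k\ge k_0$, put
$$y^k=x^*\vee\sup_{t\ge k}x^t,\qquad E_k=\sum_{i\in N}(y_i^k-x_i^*).$$
Lemma 2.3 and $G(y^k)\ge x^*$ give $y^{k+1}\le y^k\wedge G(y^k)$.

If $0<\varepsilon<\|y^k-x^*\|$, then $y^k\not\le z^\varepsilon$. By Lemma 1.3(b), some $i$ satisfies $y_i^k>z_i^\varepsilon$ and $r_i(y^k)\ge r_i(z^\varepsilon)$. Necessarily $i\in Q^*$, so $r_i(y^k)\ge\mu(\varepsilon)\ge\varepsilon^p/\kappa$. Thus $E_{k+1}\le E_k-\varepsilon^p/\kappa$. Letting $\varepsilon$ increase to $\|y^k-x^*\|\ge E_k/n$, we find
$$E_{k+1}\le E_k-\frac{E_k^p}{n^p\kappa}. \tag{4.2}$$
This also holds if $E_k=0$. Moreover $\|(x^k-x^*)^+\|\le E_k$, and the negative part of the error is treated by reflection.

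If $p>1$ and $E_{k+1}>0$, convexity and (4.2) give
$$E_{k+1}^{1-p}\ge E_k^{1-p}+\frac{p-1}{n^p\kappa}.$$
This proves (b).

Let $p=1$ and $\eta=\|x^0-x^*\|$. The case $\eta=0$ is trivial. If $0<\eta\le\varepsilon_1/\kappa$, take $\varepsilon=\kappa\eta$. Then $\mu(\varepsilon)\ge\eta$, so $x^0\le z^\varepsilon$ by Lemma 3.1. Lemma 2.2(b) with $\rho=0$ gives $x^t\le z^\varepsilon$ for all $t$. After reflection, we may take $k_0=0$, and $E_0\le n\kappa\eta$. Now (4.2) proves the estimate with constant $n\kappa$.

If $\varepsilon_1/\kappa<\eta\le R$, then $k_0$ and $g(k_0)$ have uniform bounds, as in Theorem 3.4, and $E_{k_0}\le n\varepsilon_1$. Since $\eta$ is bounded away from zero, (4.2) gives the estimate with a suitable $C_R$. □

**Theorem 4.2.** *Assume the hypotheses of Theorem 3.4, let $F$ be Lipschitz near $x^*$, and fix a choice of subdomains. The following are equivalent.*

(i) *There are $C>0$ and $\gamma\in(0,1)$ such that $\|x^k-x^*\|\le C\gamma^k\|x^0-x^*\|$ for all $k$ and all $x^0\in K$ near $x^*$.*

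(ii) *Such an estimate holds on every bounded subset of $K$, with $\gamma$ independent of the subset.*

(iii) *Condition (4.1) holds with $p=1$ for some $\kappa$ and $\varepsilon_1$.*

*Proof.* By Theorem 4.1, it remains to show that (i) implies (iii). Fix $k$ with $C\gamma^k\le1/2$. Let $L'$ be a Lipschitz constant of $r$ on a neighbourhood $U$ of $x^*$ in $K$. By Lemma 2.2(c), a substep starting in $U$ increases the error by a factor of at most $1+\alpha L'$. Hence the first $km$ substeps stay in $U$ if $x^0$ is close enough to $x^*$. Each of them satisfies $\|r(x')\|\le(1+\alpha L')\|r(x)\|$. Therefore
$$\tfrac12\|x^0-x^*\|\le\|x^k-x^0\|\le\alpha km(1+\alpha L')^{km}\|r(x^0)\|.\qquad\square$$

We now return to contraction in a weighted max-norm, using the comparison matrices of [1, 5]. Given an M-matrix $\dot A\le A$ and $J\subset N$, define $S_J$ by
$$(S_Jv)_J=v_J-A_{JJ}^{-1}(\dot Av)_J,\qquad (S_Jv)_i=v_i\quad(i\notin J),$$
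and put $S^{(k)}=S_{J_{k,m}}\cdots S_{J_{k,1}}$.

**Theorem 4.3.** *Assume the hypotheses of Theorem 3.4. Let $\dot A\le A$ be an M-matrix and $0<\tau\le\infty$. Suppose that the inequality in (1.3) holds for the ordered pairs in which one point is $x^*$ and $\|y-z\|\le\tau$. For a vector $e>0$, put*
$$w=\dot A^{-1}e,\qquad\gamma=1-\min_i\frac{e_i}{a_{ii}w_i}<1.$$
*Then every run has an index $k_0$ such that*
$$\|x^{k+1}-x^*\|_w\le\|S^{(k)}\|_w\,\|x^k-x^*\|_w\le\gamma\|x^k-x^*\|_w\qquad(k\ge k_0).$$
*If $\tau=\infty$, one can take $k_0=0$.*

*Proof.* Choose $k_0$ such that $\|x^t-x^*\|\le\tau$ for $t\ge k_0$. For a later substep, put $\xi=|x-x^*|$ and $\xi'=|x'-x^*|$. Since $H(x\wedge x^*)\le H(x)\le H(x\vee x^*)$, the hypothesis gives
$$|H(x)-H(x^*)|\le(A-\dot A)\xi.$$
Comparing (2.2) with $x^*=\Phi(x^*,x^*)$, we get $\xi'\le B\xi'+D^{-1}(A-\dot A)\xi$ on $J$. As $\xi'=\xi$ outside $J$, this reads $A_{JJ}(\xi'-\xi)_J\le-(\dot A\xi)_J$. The Neumann series for $B_{JJ}$ gives $A_{JJ}^{-1}\ge D_{JJ}^{-1}\ge0$. Hence $\xi'\le S_J\xi$.

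The rows of $S_J$ indexed by $J$ form the matrix $A_{JJ}^{-1}[A_{JJ}-\dot A_{JJ},\ -\dot A_{J,N\setminus J}]$, so $S_J\ge0$. Also
$$(S_Jw)_J=w_J-A_{JJ}^{-1}e_J\le\gamma w_J.$$
Thus, if $0\le v\le w$, the vector $S_Jv$ is at most $\gamma w$ on $J$ and equals $v$ elsewhere. The subdomains cover $N$, so $S^{(k)}w\le\gamma w$. This proves both inequalities. □

Conditions (1.2) and (1.3) together imply $\dot A\le A$, so the case $\tau=\infty$ contains [5, Theorem 4.12]. The local hypothesis holds whenever $F$ is differentiable at $x^*$ and $F'(x^*)$ is an M-matrix: take $\dot A=F'(x^*)-\eta\mathbf 1\mathbf 1^T$ with $\eta>0$ small, and then $\tau$ small.

## 5. Sharpness of the results

In the following examples, $K$ is the nonnegative orthant and $x^*=0$. In the first two, $A=I$ and $G(y)=y-F(y)$. Hence $r=F$, and a substep replaces $x_i$ by $G_i(x)$ for $i\in J$.

**Example 5.1 (the exponent $2^{n-1}$).** Let
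$$F_1(y)=\frac{y_1}{1+y_1},\qquad F_i(y)=\frac{y_i}{1+y_i}-y_{i-1}\quad(2\le i\le n).$$
This map is smooth, Lipschitz and off-diagonally antitone, and it satisfies (1.2). It is an M-function by Lemma 1.3(a), using the first index at which $y$ and $z$ differ.

Choose the subdomains arbitrarily. An update lowers a component by less than $1$, and each component is updated between $1$ and $m$ times per iteration. Suppose that $x_{i-1}^k\ge S\ge4m$. During the next $\lfloor S/(2m)\rfloor\ge S/(4m)$ iterations, component $i-1$ remains at least $S/2$. Each update of component $i$ during this period raises it by at least $S/2-1\ge S/4$. Thus component $i$ reaches at least $S^2/(16m)$.

Start from $x^0=R\mathbf 1$ with $R\ge16m$. By induction, the last component reaches at least
$$S_n=16m\Bigl(\frac R{16m}\Bigr)^{2^{n-1}}.$$
It then needs at least $(S_n-1)/m$ further iterations to fall to $1$. Both bounds in Theorem 3.6 therefore have the optimal order in $R$, for all $n$ and $m$.

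Here $F'(0)$ is an M-matrix and the error bound holds near $0$ with $p=1$. Nevertheless, for $n\ge2$ there is no norm in which the error is nonincreasing along all runs. Neither the index $k_0$ in Theorem 4.3 nor the dependence of $C_R$ on $R$ in Theorem 4.1 can be removed.

**Example 5.2 (the order $1/(n\kappa)$).** Let $n,\ell\ge2$ be integers and $\theta=1/(2\ell)$. Define a continuous function $\sigma$ on $[0,\infty)$ by $\sigma(0)=0$ and
$$\sigma(a)=4^j\quad\text{for }\tfrac12 4^j\le a\le\tfrac32 4^j,\quad j\in\mathbb Z,$$
with affine interpolation in the gaps. It is nondecreasing and has Lipschitz constant $6$. Put $F(y)=y-G(y)$, where
$$
\begin{aligned}
G_1(y)&=\max\{(1-\theta)y_1,\ \sigma(y_n)/4\},\\
G_i(y)&=\max\{(1-\theta)y_i,\ \sigma(y_{i-1})\}\qquad(i\ge2).
\end{aligned}
$$
Since $G$ is isotone, $F$ is off-diagonally antitone and satisfies (1.2).

We claim that every $y\ne0$ has an index $i$ with
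$$y_i\ge\|y\|/4,\qquad F_i(y)=\theta y_i. \tag{5.1}$$
Choose $j$ such that $\frac32 4^j<\|y\|\le\frac32 4^{j+1}$, and call $i$ *large* if $y_i>\frac32 4^j$. If the claim fails, then for every large $i$ the second term in $G_i(y)$ exceeds $(1-\theta)y_i>4^j$. For $i\ge2$, this makes $i-1$ large. Hence $1$ is large, and $\sigma(y_n)>4^{j+1}$. This gives $y_n>\frac32 4^{j+1}$, a contradiction.

By (5.1), condition (4.1) holds with $p=1$ and $\kappa=8\ell$. To check that $F$ is an M-function, let $y\ge z$ and $y\ne z$. If all components differ, the index in (5.1) satisfies $F_i(y)=\theta y_i>\theta z_i\ge F_i(z)$. Otherwise some component $i$ increases while its cyclic predecessor does not, and again $F_i(y)>F_i(z)$. Lemma 1.3(a) applies.

Take any nonoverlapping subdomains, and suppose that $x^0\ge4^j\mathbf 1$. Since $(1-\theta)^\ell\ge1/2$, we have $x_1^t\ge\frac12 4^j$ for $t\le\ell$. If $x_{i-1}^t\ge\frac12 4^j$ for $t\le(i-1)\ell$, then $x_i^t\ge4^j$ during that period, and so $x_i^t\ge\frac12 4^j$ for $t\le i\ell$. In particular, $x_n^t\ge\frac12 4^j$ for $t\le n\ell$. It follows, successively for $i=1,\dots,n$, that $x_i^t\ge4^{j-1}$ for $t\le n\ell$.

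Repeating this argument from $x^0=\mathbf 1$ gives $x^{kn\ell}\ge4^{-k}\mathbf 1$. Therefore
$$\limsup_{k\to\infty}\|x^k\|^{1/k}\ge4^{-8/(n\kappa)}\ge1-\frac{12}{n\kappa}.$$
Thus the dependence on both $n$ and $\kappa$ in Theorem 4.1(a) is optimal up to an absolute constant.

This example does not satisfy (1.3) even locally. Testing $F(y)\ge\dot Ay$ on coordinate vectors of length $4^j$ shows that each row of $\dot A$ would have diagonal entry at most $\theta\le1/4$ and an off-diagonal entry at most $-1/4$. An M-matrix with these entries would satisfy $\dot A\mathbf 1\le0$, which is impossible.

**Example 5.3 (the role of (1.2)).** Condition (1.2) cannot be omitted even in Remark 3.7, where the iteration does not involve $A$. Let
$$
\begin{aligned}
F_1(y)&=y_1-\exp(y_3)(y_2-y_1)^+, & F_3(y)&=y_3-y_4+\arctan y_3-\max(y_1,y_2),\\
F_2(y)&=y_2-\exp(y_3)(y_1-y_2)^+, & F_4(y)&=y_4-y_3.
\end{aligned}
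$$
This map is off-diagonally antitone. For $y\ge z$ with $y\ne z$, there are three cases.

* If $\max(y_1,y_2)>\max(z_1,z_2)$, an index attaining the first maximum satisfies $F_i(y)=y_i>z_i\ge F_i(z)$.
* If the maxima agree and $y_3>z_3$, then $F_3+F_4$ increases strictly.
* If the maxima agree and $y_3=z_3$, then either $y_4>z_4$ or exactly one of the first two variables changes. The corresponding component of $F$ increases strictly.

Thus $F$ is an M-function with $F(0)=0$.

Every scalar local problem is uniquely solvable. A Gauss–Seidel iteration first sets $x_1=x_2/(1+\exp(-x_3))$ and then $x_2=x_1/(1+\exp(-x_3))$. It next solves $x_3+\arctan x_3=x_4+\max(x_1,x_2)$ for $x_3$, and sets $x_4=x_3$. Starting from $4\cdot\mathbf 1$ and using $3-\pi/2>1$, induction gives
$$x_2^k\ge4\exp\Bigl(-2\sum_{l=0}^{k-1}\exp(-4-l)\Bigr)>3,\qquad x_3^k=x_4^k\ge4+k.$$
The iteration therefore diverges although the problem has a unique solution.
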